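# Optimal Penalties for Learning Nonlinear Dynamics by Bagged Structural Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural Risk Minimization (SRM) selects a model class for an unknown dynamical system by adding a complexity penalty to the training error. The existing penalty for deterministic dynamics has the order of the Rademacher complexity, even when the class contains the true system. Classical optimistic rates replace this complexity by its square, at the price of logarithmic factors that a rule returning a member of the class cannot always avoid. We show that averaging empirical risk minimizers over random halves of the trajectories removes these factors for every model class. The result requires bounded states and a convex smooth loss. It has leading constant one, holds for every trajectory length, and yields a high-probability SRM scheme. For convex classes under the squared loss, we then determine the smallest possible penalty, up to a factor independent of the class, the state dimension and the sample size. It is given by a new quantity, the fitting capacity, and the same averaged predictor attains it. Optimality is among guarantees that allow misspecification with a fixed leading constant above one, are uniform in the trajectory length, and hold at all sample sizes up to the given one. We also derive explicit schemes for norm-constrained kernel and neural network classes.

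## I. Introduction

Data-driven models of nonlinear dynamics are used for forecasting and control when the governing equations are unknown or expensive to simulate. Before fitting such a model, one must decide how large a model class the data can support. Structural Risk Minimization (SRM) makes this decision by minimizing a bound on the true error, made up of the training error and a complexity penalty [2]. Its guarantee is only as good as that penalty.

Stamouli, Chatzipantazis and Pappas [1] developed SRM for deterministic systems observed through $N$ independent trajectories. Their penalty is a sum of Rademacher complexities, of order $N^{-1/2}$ for norm-constrained kernel and neural network classes. In their experiments, the bound ranks the classes well but greatly exceeds the true error. A deterministic system has no noise to average out, so a class that approximates it well should be learned faster. This raises the question that we study: *what is the smallest penalty that a given model class admits, and which algorithm attains it?*

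In system identification, fast rates are known under linearity, hypercontractivity or parametric regularity [3]–[5]. In machine learning, the distribution-free benchmark is the optimistic rate of Srebro, Sridharan and Tewari [6]. For a well-specified class, it bounds the error by the squared worst-case Rademacher complexity times $\log^3N$. Related remainder terms appear in [7], [8]. The logarithms have been removed in special cases: norm balls amenable to mirror descent [6], linear regression with Gaussian covariates [9], and binary classification [10]–[13]. Scale-sensitive dimensions characterize learnability and give lower bounds for real-valued classes [14]–[16]. To our knowledge, no earlier result removes the logarithms for arbitrary classes or determines the optimal penalty of a general convex class up to constants.

In this paper, we obtain both results with one algorithm, which averages empirical risk minimizers over random subsets of the trajectories. For systems with bounded states, our contributions are as follows:

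i) For every model class and every convex smooth loss, we prove an optimistic rate with leading constant one and no logarithmic factor (Theorem 2).

ii) We turn this rate into a high-probability SRM scheme for countable hierarchies (Theorem 3).

iii) For convex classes under the squared loss, we characterize the optimal penalty by a new complexity measure, the fitting capacity (Theorems 4 and 5). The characterization concerns misspecified guarantees with leading constant above one that are uniform in the trajectory length. The lower bound applies to guarantees valid at all sample sizes up to $N$, or at $N$ alone if the models share an equilibrium.

iv) We give explicit penalties for Reproducing Kernel Hilbert Space (RKHS) and Neural Network (NN) classes (Theorem 6). We also show that predictors outside the class are necessary, and that the fitting capacity can improve polynomially on the Rademacher penalty.

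The algorithm is the subsampled form of bagging [17], [18], whose optimality for binary classification was shown, for bootstrap samples, by Larsen [12]. We express the effect of deleting one sample as a correlation with its inclusion indicator. Soloff, Barber and Willett [19] used this identity to prove that bagging is stable, and the link between stability and learning is developed in [20]. Our passage to high probability follows the martingale argument of [21].

The proofs are collected in Appendix B.

## II. Classical Optimistic Rates in Machine Learning

We first recall what is known for scalar prediction from $N$ i.i.d. examples. Let $\mathcal H$ be a class of real-valued predictors, with true error $\operatorname{er}[h]$ and training error $\widehat{\operatorname{er}}[h]$. Let $\mathfrak R_N(\mathcal H)$ be its largest empirical Rademacher complexity over samples of size $N$, defined with an absolute value inside the supremum. The following is [6, Theorem 1], written in square-root form.

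**Theorem 1 (Classical Optimistic Rate).** *Suppose the loss takes values in $[0,b]$ and its derivative in the prediction is $H$-Lipschitz. With probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$\sqrt{\operatorname{er}[h]}\le\sqrt{\widehat{\operatorname{er}}[h]}+C\left(\sqrt H\,(\log N)^{3/2}\,\mathfrak R_N(\mathcal H)+\sqrt{\frac{b\log(1/\delta)}{N}}\right),$$
*where $C$ is an absolute constant.*

The square-root form covers two regimes. A guarantee $\sqrt{\operatorname{er}}\le\sqrt e+r$ means that the error exceeds $e$ by at most $2r\sqrt e+r^2$. This has order $r$ when $e$ is of order one, and equals $r^2$ when $e=0$.

Theorem 1 applies to every member of the class, and for this reason it must contain a logarithm (see Section VI-A). We will bound the error of a single predictor in the convex hull of the class. Our proofs do not use Theorem 1.

## III. Bagged SRM for Learning Nonlinear Dynamics

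Subsection III-A formulates the problem in the setting of [1]. Subsection III-B presents the method and its guarantees for arbitrary classes.

### A. Penalty Design Problem for Nonlinear Dynamics

Consider the system
$$x_{t+1}=f_*(x_t),\qquad x_0\sim\mathcal D,$$
where both $f_*$ and $\mathcal D$ are unknown. The dataset $S=(z_1,\dots,z_N)$ consists of independent trajectories $z_i=(x_{i,0},\dots,x_{i,T})$. For a predictor $f$, a trajectory $z=(x_0,\dots,x_T)$ and a nonempty class $\mathcal F$, set
$$L(f,z)=\frac1T\sum_{t=0}^{T-1}\ell\big(f(x_t)-x_{t+1}\big),\qquad \operatorname{er}[f]=\mathbb E\,L(f,z),\qquad \operatorname{er}[\mathcal F]=\inf_{f\in\mathcal F}\operatorname{er}[f].$$
We do not assume that $f_*\in\mathcal F$. Norms on $\mathbb R^n$ are Euclidean.

**Assumption 1.** The states lie in a compact convex set $\mathcal X\subseteq\{x\in\mathbb R^n:\|x\|\le B\}$, where $B>0$. The system $f_*$ and all models are measurable maps from $\mathcal X$ to $\mathcal X$.

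As in [1], the condition on the models can be enforced by clipping their outputs.

**Assumption 2.** The loss $\ell:\mathbb R^n\to\mathbb R_+$ is convex, $\ell(0)=0$, and $\nabla\ell$ is $2$-Lipschitz.

The value $2$ is a normalization. The assumption covers the squared loss $\|\cdot\|^2$ and the Huber loss. Smoothness gives $\ell(v)\le\|v\|^2$ and $0\le\ell(v-\nabla\ell(v)/2)\le\ell(v)-\|\nabla\ell(v)\|^2/4$. Hence
$$0\le L(f,z)\le4B^2,\qquad \|\nabla\ell(v)\|^2\le4\,\ell(v).\tag{1}$$

**Problem 1.** Let $\mathcal F_1,\mathcal F_2,\dots$ be a finite or countable family of classes, and let $\lambda\ge1$.

i) Design a predictor $f_S^{\rm SRM}$ and penalties $r_k$, independent of $f_*$, $\mathcal D$ and $T$, such that with probability at least $1-\delta$,
$$\sqrt{\operatorname{er}[f_S^{\rm SRM}]}\le\min_k\Big(\lambda\sqrt{\operatorname{er}[\mathcal F_k]}+2r_k\Big).\tag{2}$$

ii) Determine how small the penalty of a class can be made by any learning rule.

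### B. Bagged SRM Method for Nonlinear Dynamics

Fix a class $\mathcal F$. For a set $J$ of trajectory indices, let
$$f_J\in\operatorname*{argmin}_{f\in\mathcal F}\sum_{i\in J}L(f,z_i)$$
be an output of Empirical Risk Minimization (ERM), with $f_\emptyset$ a fixed member of $\mathcal F$. We assume that minimizers exist and are chosen by a measurable rule that ignores the order of the trajectories. The rule is otherwise arbitrary. The *bagged predictor* trained on the first $m$ trajectories is
$$\hat f_m=2^{-m}\sum_{J\subseteq\{1,\dots,m\}}f_J.\tag{3}$$
Appendix C discusses approximate minimizers and sampling of the subsets.

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. We measure the size of a class by its *weighted Rademacher complexity*
$$\mathcal W_m(\mathcal F)=\sup\Big\{\mathbb E_\varepsilon\sup_{f\in\mathcal F}\sum_{i=1}^m\varepsilon_i\langle v_i,f(x_i)\rangle\;:\;x_i\in\mathcal X,\ v_i\in\mathbb R^n,\ \sum_{i=1}^m\|v_i\|^2\le1\Big\}.\tag{4}$$
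It is nondecreasing in $m$. Up to a factor $\sqrt8$, the ratio $\mathcal W_m/\sqrt m$ equals the worst-case Rademacher complexity $\mathcal R_m$ (see Appendix A).

Our analysis starts from a deterministic inequality. Given trajectories $z_1,\dots,z_m$, let $\hat f^{(-i)}$ be the bagged predictor trained on all of them except $z_i$. Define the total leave-one-out loss and the best total training loss by
$$P_m=\sum_{i=1}^mL(\hat f^{(-i)},z_i),\qquad L_m^*=\min_{f\in\mathcal F}\sum_{i=1}^mL(f,z_i).$$

**Lemma 1 (Leave-One-Out Inequality).** *Under Assumptions 1 and 2, every class and every collection of $m$ trajectories satisfy*
$$\sqrt{P_m}\le\sqrt{L_m^*}+4\,\mathcal W_m(\mathcal F).$$

The random subset in (3) supplies the signs in (4), and the gradients of the loss at the leave-one-out predictions supply the weights. These predictions are already averaged over subsets, so the weights do not depend on the signs. No covering or localization argument is needed.

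**Theorem 2 (Optimistic Rate without Logarithms).** *Under Assumptions 1 and 2, for every $\mathcal F$, $f_*$, $\mathcal D$, $N$ and $T$,*
$$\sqrt{\mathbb E\operatorname{er}[\hat f_N]}\;\le\;\sqrt{\operatorname{er}[\mathcal F]}+\frac{4\,\mathcal W_{N+1}(\mathcal F)}{\sqrt{N+1}}\;\le\;\sqrt{\operatorname{er}[\mathcal F]}+12\,\mathcal R_{N+1}(\mathcal F).$$
*In particular, if $f_*\in\mathcal F$, then $\mathbb E\operatorname{er}[\hat f_N]\le144\,\mathcal R_{N+1}(\mathcal F)^2$.*

We now turn to model selection. Let $N=2h$ be even, and let $\hat f_{k,m}$ be the predictor (3) for the class $\mathcal F_k$. We average both the predictors and the training errors over the longer prefixes of the dataset:
$$\tilde f_k=\frac1h\sum_{m=h+1}^{N}\hat f_{k,m-1},\qquad \widehat{\operatorname{er}}_S[f]=\frac1h\sum_{m=h+1}^N\frac1m\sum_{i=1}^mL(f,z_i).$$
Given numbers $w_k\ge0$ and $\delta\in(0,1)$, define
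$$r_k=\frac{6}{\sqrt N}\left(w_k+B\sqrt{\log\frac{3k(k+1)}{\delta}}\right).\tag{5}$$
The SRM predictor is
$$f_S^{\rm SRM}=\tilde f_{\hat k},\qquad \hat k\in\operatorname*{argmin}_k\Big(\lambda\inf_{f\in\mathcal F_k}\sqrt{\widehat{\operatorname{er}}_S[f]}+r_k\Big).\tag{6}$$
For an infinite hierarchy, the minimum exists because $r_k\to\infty$.

**Theorem 3 (Bagged SRM for Nonlinear Dynamics).** *Suppose Assumptions 1 and 2 hold. Let $\lambda=1$ and $w_k\ge\mathcal W_N(\mathcal F_k)$ for all $k$. Then the predictor (6) satisfies (2) with probability at least $1-\delta$.*

The classes need not be convex or nested. If $f_*\in\mathcal F_k$, the error is $O\big((w_k^2+B^2\log(2k/\delta))/N\big)$, with an absolute implied constant.

**Remark 1.** The proofs use only that each $z_i$ is an i.i.d. list of input–target pairs. They also allow the loss to depend arbitrarily on the target, provided it is convex in the prediction and satisfies (1). With $T=1$, Theorems 2 and 3 therefore apply to ordinary supervised learning, including noisy targets. For convex losses, bagging thus achieves the excess error bound implied by Theorem 1 without its powers of $\log N$. For example, the convex hull of a binary class of VC dimension $d$ has $\mathcal R_N=O(\sqrt{d/N})$, so its members are learned from noiseless data with squared error $O(d/N)$.

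## IV. Optimal SRM for Convex Classes

We now address the second part of Problem 1. Throughout this section, $\ell(v)=\|v\|^2$.

A *box* of size $m$ consists of distinct states $x_1,\dots,x_m\in\mathcal X$ and two candidate successors $u_i^-,u_i^+\in\mathcal X$ for each state. Its *energy* and its *misfit* with respect to $\mathcal F$ are
$$\mathcal E=\frac14\sum_{i=1}^m\|u_i^+-u_i^-\|^2,\qquad \mathcal M=\mathbb E_\varepsilon\inf_{f\in\mathcal F}\sum_{i=1}^m\|f(x_i)-u_i^{\varepsilon_i}\|^2.$$
Suppose each successor is selected by a fair coin. The energy is the smallest expected error achievable without seeing the coins. The misfit is the expected error of the best model chosen after seeing them.

**Definition 1 (Fitting Capacity).** For $\alpha\in(0,1/2]$, let $\mathcal C_m^\alpha(\mathcal F)$ be the supremum of $\mathcal E$ over boxes of size at most $m$ with $\mathcal M\le\alpha\mathcal E$. The empty box has energy zero. The *fitting capacity* is $\mathcal C_m(\mathcal F)=\mathcal C_m^{1/4}(\mathcal F)$.

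Unlike fat-shattering [14], this definition allows a different scale and direction at each state, and it asks for a fit only on average. We always have $\mathcal C_m\le4\mathcal W_m^2$ (see Appendix A).

**Theorem 4 (Optimal Penalty of a Convex Class).** *Suppose Assumption 1 holds, the loss is squared, and $\mathcal F$ is convex.*

*i) For every $\eta\in(0,1]$ and all $f_*$, $\mathcal D$, $N$ and $T$, the bagged predictor satisfies*
$$\sqrt{\mathbb E\operatorname{er}[\hat f_N]}\le(1+\eta)\sqrt{\operatorname{er}[\mathcal F]}+\frac{200}{\eta}\sqrt{\frac{\mathcal C_{N+1}(\mathcal F)}{N+1}}.$$

*ii) Let $\lambda\ge1$, $w\ge0$ and $T=1$. Suppose that, for each sample size $N'\in\{0,\dots,N\}$, some possibly randomized learning rule returns a function $g:\mathcal X\to\mathbb R^n$ satisfying*
$$\sqrt{\mathbb E\operatorname{er}[g]}\le\lambda\sqrt{\operatorname{er}[\mathcal F]}+\frac{w}{\sqrt{N'+1}}\qquad\text{for all }f_*\text{ and }\mathcal D.\tag{7}$$
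*Then*
$$w\ge\frac{\sqrt{\mathcal C_{N+1}(\mathcal F)}}{1600\,\lambda}.$$
*If all models in $\mathcal F$ agree at some state, such as a common equilibrium, it suffices to assume (7) for $N'=N$.*

Since $\mathcal C_m$ is nondecreasing in $m$, the two parts match. For each fixed $\lambda>1$, the smallest admissible $w$ in (7) is $\sqrt{\mathcal C_{N+1}(\mathcal F)}$ up to factors depending only on $\lambda$. The bagged predictor attains it without knowing $\lambda$ or the capacity.

To prove the upper bound, we show that a large leave-one-out error forces the class to fit a box of comparable energy. This resembles the extraction of a shattered cube from a large Rademacher average in Elton-type theorems [22]. We extract the box by random restriction, a standard tool in the analysis of Boolean functions [23]. Because the fit may be approximate, all scales can be handled at once.

**Theorem 5 (SRM with the Fitting Capacity).** *Suppose Assumption 1 holds, the loss is squared, and every $\mathcal F_k$ is convex. Let $\eta\in(0,1]$, $\lambda=1+\eta$ and $w_k\ge50\sqrt{\mathcal C_N(\mathcal F_k)}/\eta$. Then the predictor (6) satisfies (2) with probability at least $1-\delta$.*

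**Remark 2.** The lower bound uses $T=1$ and systems that may lie outside $\mathcal F$. It therefore applies to guarantees that hold for every horizon and allow misspecification. We do not claim optimality at each fixed $T>1$, or when $f_*\in\mathcal F$ is known in advance.

## V. Explicit SRM for RKHS and NN Classes

The scheme (6) needs only an upper bound on the complexity of each class. In this section, $\mathcal X$ is a product of intervals, and each output coordinate is clipped to its interval.

Let $\kappa$ be a positive definite kernel on $\mathcal X$. The class $\mathcal F_{\rm RKHS}(\kappa,\mathcal B)$ consists of the clipped versions of maps whose $n$ components have RKHS norm at most $\mathcal B$.

Let $\varphi$ be a $1$-Lipschitz, positively homogeneous activation, applied coordinatewise. The class $\mathcal F_{\rm NN}(D,\mathcal B)$ consists of the clipped versions of the networks
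$$x\mapsto\Theta_D\,\varphi\big(\Theta_{D-1}\cdots\varphi(\Theta_1(x,1))\big),$$
with any prescribed widths and with Frobenius norms $\|\Theta_d\|_F\le\mathcal B$.

**Theorem 6 (RKHS- and NN-based SRM).** *Under Assumptions 1 and 2, Theorem 3 applies to any hierarchy of these classes with*
$$w_k=\mathcal B_k\sqrt{n\sup_{x\in\mathcal X}\kappa_k(x,x)}\qquad\text{if }\mathcal F_k=\mathcal F_{\rm RKHS}(\kappa_k,\mathcal B_k),$$
$$w_k=\mathcal B_k^{D_k}\big(\sqrt{2D_k\log2}+1\big)\sqrt{n(B^2+1)}\qquad\text{if }\mathcal F_k=\mathcal F_{\rm NN}(D_k,\mathcal B_k).$$

If the true system belongs to one of the classes, its squared prediction error is therefore of order $1/N$. The corresponding guarantee in [1] has order $1/\sqrt N$. The NN bound does not depend on the width and contains no logarithm of $N$.

## VI. Examples

The first example shows why the predictor must be allowed to leave the class. The second separates the fitting capacity from the Rademacher complexity.

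### A. Selecting One Model Loses a Logarithm

This is a standard coupon-collector example from proper learning (see [25]). Let $\mathcal X=[0,1]$, $T=1$ and $d=\lceil2N/\log N\rceil$, and use the squared loss. Let $\mathcal F$ consist of the indicators of $d+1$ distinct points. Bounding a maximum by a Euclidean norm in (4) gives $\mathcal W_m(\mathcal F)\le1$. Thus bagging has expected error at most $16/(N+1)$ whenever $f_*\in\mathcal F$.

Now choose $f_*$ uniformly from $\mathcal F$, and let $\mathcal D$ be uniform on the other $d$ points. The number of these $d$ points missing from the sample has mean $d(1-1/d)^N\to\infty$, and its variance is at most its mean. Hence at least one is missing with probability $1-o(1)$. Given the data, the point defining $f_*$ is uniform among all unseen points. Any rule with output in $\mathcal F$ is therefore wrong with probability at least $1/2-o(1)$, and then has error $1/d$. Its expected error is at least $(1/4-o(1))\log N/N$.

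### B. The Rademacher Penalty Can Be Polynomially Too Large

Let $M=N+1$ and $\mathcal X=[-1,1]\times\{y\in\mathbb R^M:\|y\|\le1\}$. Partition $\mathcal X$ into $M$ nonempty measurable cells, and let $j(x)$ be the index of the cell containing $x$. Consider the convex class of maps
$$f_s(x)=\big(M^{-1/4}s_{j(x)},\;M^{-1/2}s\big),\qquad s\in[-1,1]^M.$$
We verify in Appendix B that
$$\mathcal R_M(\mathcal F)\ge M^{-1/4},\qquad \mathcal C_M(\mathcal F)\le16.\tag{8}$$
For this class, whose dimension grows with $N$, the squared penalty in Theorem 2 is at least of order $N^{-1/2}$. For fixed $\eta$, the squared penalty in Theorem 4 is $O(1/N)$.

## VII. Future Work

Several questions remain open. First, the optimal penalty at a fixed horizon $T>1$ should depend on which trajectories the models can generate. Second, we use convexity of the class to extract a box, and we do not have a matching characterization for nonconvex classes such as deep networks. Finally, it would be useful to estimate the fitting capacity from data and to extend it beyond the squared loss.

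## Appendix

### A. Complexity Measures

The worst-case Rademacher complexity of a vector-valued class is
$$\mathcal R_m(\mathcal F)=\sup_{x_i\in\mathcal X,\ \|e_i\|\le1}\ \frac1m\,\mathbb E_\varepsilon\sup_{f\in\mathcal F}\sum_{i=1}^m\varepsilon_i\langle e_i,f(x_i)\rangle.$$
We use the contraction principle [28, Lemma 26.9]: applying a $1$-Lipschitz function to each coordinate of a subset of $\mathbb R^m$ does not increase its Rademacher average. In particular, for $n=1$ the definition above is the usual one without absolute values.

**Lemma 2.** *Let $\mathcal F^{(j)}$ be the class of $j$-th components of $\mathcal F$. Then*
$$\sqrt m\,\mathcal R_m(\mathcal F)\le\mathcal W_m(\mathcal F)\le\sqrt{8m}\,\mathcal R_m(\mathcal F),\qquad \mathcal W_m(\mathcal F)^2\le\sum_{j=1}^n\mathcal W_m(\mathcal F^{(j)})^2.$$

*Proof.* The first inequality follows by taking $v_i=e_i/\sqrt m$.

For the second, we use the classical repetition argument for equal-norm type $2$ (see [26]). Discard zero weights and write $v_i=\|v_i\|e_i$. Repeat the pair $(x_i,e_i)$ exactly $k_i=\lceil m\|v_i\|^2\rceil$ times. There are at most $2m$ pairs, so their unnormalized Rademacher average is at most $2m\mathcal R_m$.

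The sum $Z_i$ of the $k_i$ signs attached to pair $i$ has the law of $\varepsilon_i|Z_i|$, with $\varepsilon_i$ an independent sign. Khintchine's inequality [27] gives $\mathbb E|Z_i|\ge\sqrt{k_i/2}\ge\sqrt{m/2}\,\|v_i\|$. Jensen's inequality and contraction now give
$$2m\mathcal R_m\ge\mathbb E_\varepsilon\sup_f\sum_i\varepsilon_i\,\mathbb E|Z_i|\,\langle e_i,f(x_i)\rangle\ge\sqrt{m/2}\;\mathbb E_\varepsilon\sup_f\sum_i\varepsilon_i\langle v_i,f(x_i)\rangle.$$

For the last inequality, the expectation in (4) is at most $\sum_j\mathcal W_m(\mathcal F^{(j)})(\sum_iv_{ij}^2)^{1/2}$. Apply Cauchy–Schwarz. ∎

We also record a fact about boxes. Put $a_i=(u_i^+-u_i^-)/2=\mathbb E[\varepsilon_iu_i^{\varepsilon_i}]$. Let $(f_\varepsilon)$ be any family of models indexed by the sign vectors, with mean error $\mathcal M'=\mathbb E\sum_i\|f_\varepsilon(x_i)-u_i^{\varepsilon_i}\|^2$. Jensen's inequality gives
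$$\sum_i\big\|\mathbb E[\varepsilon_if_\varepsilon(x_i)]-a_i\big\|^2\le\mathcal M'.$$
By the triangle inequality,
$$\Big(\sum_i\big\|\mathbb E[\varepsilon_if_\varepsilon(x_i)]\big\|^2\Big)^{1/2}\ge\sqrt{\mathcal E}-\sqrt{\mathcal M'}.\tag{9}$$
By duality and (4), the left side is at most $\mathcal W_m$. Letting $\mathcal M'\downarrow\mathcal M\le\mathcal E/4$ proves $\mathcal C_m\le4\mathcal W_m^2$.

### B. Proofs

#### 1) Proof of Lemma 1

For $\varepsilon\in\{-1,1\}^m$, let $J(\varepsilon)=\{i:\varepsilon_i=-1\}$ and $f_\varepsilon=f_{J(\varepsilon)}$. All expectations in this proof are over $\varepsilon$. Define
$$p_i=\mathbb E[f_\varepsilon\mid\varepsilon_i=1],\qquad q_i=\mathbb E[f_\varepsilon\mid\varepsilon_i=-1].$$
Then $p_i=\hat f^{(-i)}$ and $p_i-q_i=2\,\mathbb E[\varepsilon_if_\varepsilon]$.

For every $f\in\mathcal F$, the definition of ERM gives
$$\sum_i\mathbb E[L(f_\varepsilon,z_i)\mid\varepsilon_i=-1]=2\,\mathbb E\sum_{i\in J(\varepsilon)}L(f_\varepsilon,z_i)\le2\,\mathbb E\sum_{i\in J(\varepsilon)}L(f,z_i)=\sum_iL(f,z_i).\tag{10}$$
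By Jensen's inequality, it follows that $\sum_iL(q_i,z_i)\le L_m^*$.

Let $v_{i,t}=\nabla\ell\big(p_i(x_{i,t})-x_{i,t+1}\big)$. These vectors do not depend on $\varepsilon$. By convexity of $\ell$,
$$\begin{aligned}
P_m-L_m^*&\le\frac1T\sum_{t=0}^{T-1}\sum_{i=1}^m\big\langle v_{i,t},\,p_i(x_{i,t})-q_i(x_{i,t})\big\rangle\\
&=\frac2T\sum_{t}\mathbb E\sum_i\varepsilon_i\big\langle v_{i,t},f_\varepsilon(x_{i,t})\big\rangle\\
&\le\frac{2\mathcal W_m}{T}\sum_t\Big(\sum_i\|v_{i,t}\|^2\Big)^{1/2}\le4\,\mathcal W_m\sqrt{P_m}.
\end{aligned}$$
The last step uses Cauchy–Schwarz over $t$ and (1). Solving this quadratic inequality gives
$$\sqrt{P_m}\le2\mathcal W_m+\sqrt{4\mathcal W_m^2+L_m^*}\le\sqrt{L_m^*}+4\mathcal W_m.\qquad∎$$

#### 2) Proof of Theorem 2

Add an independent trajectory $z_{N+1}$ and take $m=N+1$. Exchangeability gives $\mathbb EP_m=m\,\mathbb E\operatorname{er}[\hat f_N]$, while $\mathbb EL_m^*\le m\operatorname{er}[\mathcal F]$. Take $L^2$ norms over the data in Lemma 1 and divide by $\sqrt m$. This proves the first inequality. The second follows from Lemma 2 and $4\sqrt8<12$. ∎

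#### 3) Proof of Theorem 3

We need a standard martingale inequality, in the following form.

**Lemma 3.** *Let $\xi_j\in[0,\beta]$ be a finite sequence adapted to a filtration, and let $\mu_j$ be its conditional means given the past. Put $\Xi=\sum_j\xi_j$ and $\Lambda=\sum_j\mu_j$. For fixed $v\ge0$ and $u>0$, each of the events*
$$\big\{\sqrt\Xi\le v,\ \sqrt\Lambda>v+\sqrt{\beta u}\big\},\qquad\big\{\sqrt\Lambda\le v,\ \sqrt\Xi>v+\sqrt{\beta u}\big\}$$
*has probability at most $e^{-u}$.*

*Proof.* Rescale so that $\beta=1$. For real $\theta$, convexity gives $e^{\theta\xi_j}\le1+(e^\theta-1)\xi_j$. Iterated conditioning then gives $\mathbb E\exp(\theta\Xi-(e^\theta-1)\Lambda)\le1$.

Fix $s>0$ and apply Markov's inequality with $\theta=-s$ and with $\theta=\log(1+s)$. Both $1-e^{-s}$ and $\log(1+s)$ are at least $s/(1+s)$. Hence each of
$$\Lambda\le(1+s)\Xi+(1+1/s)u,\qquad\Xi\le(1+s)\Lambda+(1+1/s)u$$
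holds with probability at least $1-e^{-u}$. For $v>0$, choose $s=\sqrt u/v$. The case $v=0$ follows by letting $v\downarrow0$. ∎

We prove (2) under a more general hypothesis, which will also give Theorem 5. Suppose $1\le\lambda\le2$ and, for each $k$, the class $\mathcal F_k$ satisfies
$$\sqrt{P_{k,m}}\le\lambda\sqrt{L^*_{k,m}}+4w_k\qquad\text{for all }m\le N\text{ and all data}.\tag{11}$$
In the setting of Theorem 3, this is Lemma 1.

Set $\beta=4B^2/h$, $u_k=\log(3k(k+1)/\delta)$ and $\gamma_k=\sqrt{\beta u_k}$. Since $4\sqrt2<6$,
$$4w_k/\sqrt h+2\gamma_k<r_k.\tag{12}$$
Let $U_k$ be the criterion minimized in (6). Let $\rho$ be the right side of (2), which is deterministic, and let $k_0$ attain it.

*Step 1: the minimum of the criterion is at most $\rho$.* By (12), $\lambda\gamma_{k_0}<r_{k_0}$. We can therefore fix $f^\circ\in\mathcal F_{k_0}$ with
$$\lambda\big(\sqrt{\operatorname{er}[f^\circ]}+\gamma_{k_0}\big)+r_{k_0}\le\rho.$$
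The quantity $\widehat{\operatorname{er}}_S[f^\circ]$ is a weighted sum of independent losses. Its weights sum to one and are at most $1/h$. By Lemma 3, $U_{k_0}\le\rho$ except with probability $e^{-u_{k_0}}\le\delta/6$.

*Step 2: a criterion below $\rho$ implies a true error below $\rho^2$.* Fix $k$ with $r_k\le\rho$. For $h<m\le N$, let
$$\xi_m=L(\hat f_{k,m-1},z_m)/h\in[0,\beta],\qquad\Xi=\sum_m\xi_m.$$

Let $\mathcal G_m$ be generated by the unordered multiset $\{z_1,\dots,z_m\}$ and by $z_{m+1},\dots,z_N$. These $\sigma$-fields increase as $m$ decreases. The variable $\xi_m$ is $\mathcal G_{m-1}$-measurable, and exchangeability gives $\mathbb E[\xi_m\mid\mathcal G_m]=P_{k,m}/(hm)$. Let $\Lambda^\leftarrow$ be the sum of these conditional means. By (11) and Minkowski's inequality,
$$\sqrt{\Lambda^\leftarrow}\le\lambda\Big(\frac1h\sum_m\frac{L^*_{k,m}}m\Big)^{1/2}+\frac{4w_k}{\sqrt h}\le U_k-r_k+\frac{4w_k}{\sqrt h}.$$
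Put $v_k=\rho-r_k+4w_k/\sqrt h$. By Lemma 3, outside an event of probability $e^{-u_k}$, the inequality $U_k\le\rho$ implies $\sqrt\Xi\le v_k+\gamma_k$.

In the forward filtration, the conditional means of the same variables sum to
$$\Lambda^\rightarrow=\frac1h\sum_m\operatorname{er}[\hat f_{k,m-1}]\ge\operatorname{er}[\tilde f_k],$$
where we used convexity of the loss. Apply Lemma 3 again, at level $v_k+\gamma_k$. Outside an event of total probability $2e^{-u_k}$,
$$U_k\le\rho\quad\Longrightarrow\quad\sqrt{\operatorname{er}[\tilde f_k]}\le v_k+2\gamma_k\le\rho.$$

*Step 3: union bound.* The failure probabilities sum to at most $\delta/6+\sum_k2\delta/(3k(k+1))<\delta$. On the remaining event, $r_{\hat k}\le U_{\hat k}\le U_{k_0}\le\rho$, so Step 2 applies to $\hat k$. ∎

#### 4) Extraction of a Box

Let $\mathcal F$ be convex, and fix integers $M,T\ge1$. A *configuration* consists of an integer $0\le m\le M$, pairs $(x_{i,t},y_{i,t})\in\mathcal X^2$ for $1\le i\le m$ and $0\le t<T$, and an arbitrary family $(f_\varepsilon)_{\varepsilon\in\{-1,1\}^m}$ in $\mathcal F$.

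Equip $(\mathbb R^n)^T$ with the Hilbert norm $|\theta|^2=T^{-1}\sum_t\|\theta_t\|^2$. The residual on the $i$-th block of pairs decomposes uniquely as
$$\theta_i(\varepsilon):=\big(f_\varepsilon(x_{i,t})-y_{i,t}\big)_{t}=b_i(\varepsilon)+(1+\varepsilon_i)\,d_i(\varepsilon),$$
where neither $b_i$ nor $d_i$ depends on $\varepsilon_i$. Define
$$A=\sum_i|\mathbb Ed_i|^2=\sum_i\big|\mathbb E[\varepsilon_i\theta_i]\big|^2,\qquad Q=\sum_i\mathbb E|b_i|^2=\sum_i\mathbb E\big[|\theta_i|^2\mid\varepsilon_i=-1\big].$$

**Lemma 4.** *For $\tau\in(0,1]$ and $\alpha\in(0,1/2]$, every configuration satisfies*
$$A\le\tau Q+\frac{544}{\alpha\tau}\,\mathcal C_M^\alpha(\mathcal F).$$

*Proof.* Let $\Gamma$ be the supremum of $A-\tau Q$ over all configurations. It is finite because $|d_i|\le B$. We may assume $\Gamma>0$. Choose a configuration with $A-\tau Q\ge\Gamma/2$. Then
$$A\ge\Gamma/2,\qquad Q\le A/\tau,\qquad\Gamma+\tau Q\le2A.\tag{13}$$

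For a Hilbert-valued function $\psi$ of the signs, write $\hat\psi(U)=\mathbb E[\psi\prod_{j\in U}\varepsilon_j]$. For a set $K$ of indices, Parseval's identity gives
$$\mathbb E\big|\mathbb E[\psi\mid\varepsilon_K]\big|^2=\sum_{U\subseteq K}|\hat\psi(U)|^2.$$
Note that $\hat b_i(U)=\hat d_i(U)=0$ whenever $i\in U$.

*Step 1: near-maximality controls the higher Fourier coefficients.* Fix a set $K$ and the signs $\varepsilon_K$, and delete the blocks in $K$. What remains is again a configuration. Apply the definition of $\Gamma$ to it and average over $\varepsilon_K$:
$$\sum_{i\notin K}\mathbb E\big|\mathbb E[d_i\mid\varepsilon_K]\big|^2\le\Gamma+\tau Q\le2A.$$
Now average over a uniformly random subset $K$. For $i\notin U$, the event $\{i\notin K,\ U\subseteq K\}$ has probability $2^{-1-|U|}$. Therefore
$$V:=\sum_i\sum_U2^{-|U|}\,|\hat d_i(U)|^2\le4A.\tag{14}$$

*Step 2: a sparse restriction nearly fits a box.* Let $\pi=\alpha\tau/136$. Form a set $I$ by including each index independently with probability $\pi$, and independently choose $t$ uniformly from $\{0,\dots,T-1\}$. Put
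$$g_\varepsilon=\mathbb E[f_\varepsilon\mid\varepsilon_I],\qquad u_i^\pm=\mathbb E[f_\varepsilon(x_{i,t})\mid\varepsilon_i=\pm1].$$
Convexity gives $g_\varepsilon\in\mathcal F$ and $u_i^\pm\in\mathcal X$. Define
$$\mathcal E_0=\frac14\sum_{i\in I}\|u_i^+-u_i^-\|^2,\qquad\mathcal M_0=\mathbb E_\varepsilon\sum_{i\in I}\|g_\varepsilon(x_{i,t})-u_i^{\varepsilon_i}\|^2.$$
The vector $a_i=(u_i^+-u_i^-)/2$ is the $t$-th component of $\mathbb Ed_i$. Hence $\mathbb E_{I,t}\,\mathcal E_0=\pi A$.

For $i\in I$, the vector $g_\varepsilon(x_{i,t})-u_i^{\varepsilon_i}$ is the $t$-th component of
$$\big(\mathbb E[b_i\mid\varepsilon_I]-\mathbb Eb_i\big)+(1+\varepsilon_i)\big(\mathbb E[d_i\mid\varepsilon_I]-\mathbb Ed_i\big).$$
The last bracket is independent of $\varepsilon_i$, and $\mathbb E(1+\varepsilon_i)^2=2$. The mean squared norm of this expression is thus at most
$$\sum_{\emptyset\ne U\subseteq I}\big(2|\hat b_i(U)|^2+4|\hat d_i(U)|^2\big).$$
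For nonempty $U$ with $i\notin U$, the event $U\cup\{i\}\subseteq I$ has probability $\pi^{1+|U|}$. This is at most $\pi^2$, and it is also at most $2\pi^2\,2^{-|U|}$ because $\pi\le1/2$. By (13) and (14),
$$\mathbb E_{I,t}\,\mathcal M_0\le\pi^2(2Q+8V)\le\frac{34\pi^2A}{\tau}=\frac{\alpha\pi A}{4}.$$
Consequently, some choice of $(I,t)$ satisfies
$$\mathcal E_0-\frac2\alpha\,\mathcal M_0\ge\frac{\pi A}2.\tag{15}$$

*Step 3: removal of repeated states.* Fix this choice. Suppose that a set $G\subseteq I$ of $q\ge2$ indices shares the same state $x_{i,t}$. For every vector $v$,
$$\sum_{i\in G}\|v-u_i^{\varepsilon_i}\|^2\ge\frac1q\sum_{\{i,j\}\subseteq G}\|u_i^{\varepsilon_i}-u_j^{\varepsilon_j}\|^2.$$
By independence of the signs, the right side has expectation at least $(1-1/q)\sum_{i\in G}\|a_i\|^2$. Thus the indices with repeated states carry total energy at most $2\mathcal M_0$.

Delete all these indices. The result is a box with misfit at most $\mathcal M_0$. By (15) and $\alpha\le1/2$, its energy satisfies
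$$\mathcal E\ge\mathcal E_0-2\mathcal M_0\ge\frac{\mathcal M_0}{\alpha}+\frac{\pi A}2.$$
The box is therefore admissible in Definition 1, and $\mathcal C_M^\alpha\ge\pi A/2\ge\pi\Gamma/4$. This gives $\Gamma\le544\,\mathcal C_M^\alpha/(\alpha\tau)$. ∎

Lemma 4 also shows that the tolerance $1/4$ in Definition 1 can be made smaller at a proportional cost.

**Lemma 5.** *For convex $\mathcal F$ and $\alpha\in(0,1/2]$, we have $\mathcal C_M(\mathcal F)\le17408\,\mathcal C_M^\alpha(\mathcal F)/\alpha$.*

*Proof.* Take a box of size at most $M$ with $\mathcal M\le\mathcal E/4$, and a family $(f_\varepsilon)$ with mean error $\mathcal M'$. Regard them as a configuration with $T=1$ and $y_i=u_i^-$. Then $Q\le2\mathcal M'$, while (9) gives $\sqrt A\ge\sqrt{\mathcal E}-\sqrt{\mathcal M'}$. Apply Lemma 4 with $\tau=1/4$ and let $\mathcal M'\downarrow\mathcal M$. We obtain
$$\frac{\mathcal E}4\le\frac{\mathcal E}8+\frac{2176}{\alpha}\,\mathcal C_M^\alpha.$$
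Taking the supremum over boxes proves the claim. ∎

#### 5) Proof of Theorem 4

*Part i).* Fix $m$ trajectories. Consider the configuration with $y_{i,t}=x_{i,t+1}$ and with $(f_\varepsilon)$ the ERM family from the proof of Lemma 1. By (10), $Q\le L_m^*$. The residual of $\hat f^{(-i)}$ on $z_i$ is $\mathbb Eb_i+2\mathbb Ed_i$, so
$$\sqrt{P_m}\le\sqrt Q+2\sqrt A.$$
Apply Lemma 4 with $M=m$, $\alpha=1/4$ and $\tau=\eta^2/4$. Since $4\sqrt{2176}<200$,
$$\sqrt{P_m}\le(1+\eta)\sqrt{L_m^*}+\frac{200}\eta\sqrt{\mathcal C_m(\mathcal F)}.\tag{16}$$
Take $m=N+1$ and conclude as in the proof of Theorem 2.

*Part ii).* Put $\alpha=1/(16\lambda^2)$. Consider any box of size $1\le m\le N+1$ with $\mathcal M\le\alpha\mathcal E$. Let $\mathcal D$ be uniform on its states. Draw $\varepsilon$ uniformly, set $f_*(x_i)=u_i^{\varepsilon_i}$, and extend $f_*$ by a fixed constant elsewhere. Then
$$\mathbb E_\varepsilon\operatorname{er}[\mathcal F]=\mathcal M/m\le\alpha\mathcal E/m.$$

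Use $N'=m-1$ trajectories with $T=1$. The state $x_i$ is absent from their initial states with probability $(1-1/m)^{m-1}\ge1/e$, where this probability is one if $m=1$. On that event, $\varepsilon_i$ is uniform given the data and the learner's randomness. The conditional expected loss at $x_i$ is then at least $\|u_i^+-u_i^-\|^2/4$. Hence
$$\mathbb E_\varepsilon\mathbb E\operatorname{er}[g]\ge\frac{\mathcal E}{e\,m}.$$
Taking $L^2$ norms over $\varepsilon$ in (7) and multiplying by $\sqrt m$ gives
$$w\ge\big(e^{-1/2}-\lambda\sqrt\alpha\big)\sqrt{\mathcal E}\ge0.35\sqrt{\mathcal E}.\tag{17}$$
Thus $w\ge\sqrt{\mathcal C^\alpha_{N+1}}/3$. Lemma 5 gives the stated bound, because $12\sqrt{17408}<1600$.

Now suppose that all models take the value $u^\circ$ at a state $x^\circ$, and that (7) holds only for $N'=N$. If $x^\circ$ belongs to the box, its contribution to the misfit is at least its contribution to the energy. Deleting it therefore preserves $\mathcal M\le\alpha\mathcal E$ and retains at least a fraction $1-\alpha\ge15/16$ of the energy.

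Give each remaining state mass $1/(N+1)$, put the rest of the mass on $x^\circ$, and set $f_*(x^\circ)=u^\circ$. The argument above applies with $N+1$ in place of $m$ and yields (17) for the reduced box. Since $0.35\sqrt{15/16}>1/3$, the same conclusion follows. ∎

#### 6) Proof of Theorem 5

By (16) and monotonicity of $\mathcal C_m$, hypothesis (11) holds with the stated $\lambda$ and $w_k$. The proof of Theorem 3 then applies. ∎

#### 7) Proof of Theorem 6

By Lemma 2 and contraction, it suffices to bound $\mathcal W_N$ for one unclipped component and multiply by $\sqrt n$. Let $v_i$ be real weights with $\sum_iv_i^2\le1$.

For the RKHS class, the reproducing property and Jensen's inequality bound the expectation in (4) by $\mathcal B\,(\sum_iv_i^2\kappa(x_i,x_i))^{1/2}$.

For the NN class, [24, Theorem 1] states that scalar networks $g$ of depth $D$, with the activation and Frobenius constraints of Section V, satisfy
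$$\mathbb E_\varepsilon\sup_g\sum_i\varepsilon_ig(y_i)\le\mathcal B^D\big(\sqrt{2D\log2}+1\big)\Big(\sum_i\|y_i\|^2\Big)^{1/2}$$
for arbitrary inputs $y_i$. Absorb the sign of $v_i$ into $\varepsilon_i$ and take $y_i=|v_i|\,(x_i,1)$. Positive homogeneity gives $g(y_i)=|v_i|\,g((x_i,1))$, and $\sum_i\|y_i\|^2\le B^2+1$. ∎

#### 8) Proof of (8)

Choosing one state in each cell and taking every $e_i$ to be the first basis vector gives $\mathcal R_M\ge M^{-1/4}$.

Consider a box of size $m$ with $\mathcal E>0$ and $\mathcal M\le\mathcal E/4$. Let $s(\varepsilon)$ be a best-fitting parameter, and put
$$c_i=\mathbb E[\varepsilon_is(\varepsilon)],\qquad\sigma=\frac1M\sum_i\|c_i\|^2,\qquad A=\sum_i\big\|\mathbb E[\varepsilon_if_{s(\varepsilon)}(x_i)]\big\|^2.$$
Bessel's inequality gives $\sigma\le1$. The target at $x_j$ depends only on $\varepsilon_j$. Applying Bessel's inequality to the last $M$ coordinates of the residual at $x_j$, with the signs $\varepsilon_i$ for $i\ne j$, and summing over $j$, gives $\mathcal M\ge(m-1)\sigma$. Together with (9),
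$$(m-1)\sigma\le\mathcal E/4\le A\le(M^{-1/2}+M^{-1})\sum_i\|c_i\|^2\le2\sqrt M\,\sigma.$$
Thus $\sigma>0$ and $m\le1+2\sqrt M$. Each coordinate of $c_i$ lies in $[-1,1]$, so $A\le mM^{-1/2}+\sigma\le4$. Hence $\mathcal E\le4A\le16$. ∎

### C. Implementation of the Bagged Predictor

The average (3) can be estimated from $K$ independent uniform subsets. Given the data, the resulting predictor is unbiased for $\hat f_N$, and its mean squared deviation at each state is at most $B^2/K$. Assumption 2 gives
$$\ell(v+\zeta)\le\ell(v)+\langle\nabla\ell(v),\zeta\rangle+\|\zeta\|^2,$$
so sampling increases the expected true error by at most $B^2/K$. In particular, $N$ calls to an ERM solver achieve the guarantees of Theorems 2 and 4(i) up to an additive $B^2/N$ in the expected error.

Exact minimization is also unnecessary for these two guarantees. If each call returns a model whose average training loss is within $\epsilon$ of the infimum, the right side of (10) increases by at most $m\epsilon$. Both bounds then hold with $\operatorname{er}[\mathcal F]+\epsilon$ in place of $\operatorname{er}[\mathcal F]$.
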